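\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Price of Removing Unrelaxable Convex Constraints\\ by Smooth Domain Warping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth domain warping lets an unconstrained solver minimize a function that can be evaluated only on a convex body in the unit ball of $\R^n$. We ask how accurately the solver must work. We consider merit functions $f(\Phi(x))+p(x)$ in $m\ge n\ge2$ variables, where the warping $\Phi$ and the penalty $p$ are independent of $f$ and have normalized derivatives of all orders. We prove that, for the worst body, the gradient tolerance that certifies an $\eps$-stationary point of every $1$-Lipschitz objective is $\eps^{1+\Theta(n/m)}$, up to factors polynomial in $n$ and $\log(1/\eps)$. Within this class, no fixed number of variables avoids a polynomial loss. With $O(n\log(1/\eps))$ variables, every convex body yields a single unconstrained problem whose tolerance is $\eps$ up to those factors. For $m=n\ge3$, a polynomial worst-case loss remains even if $\Phi$ is only required to have a $1$-Lipschitz Jacobian.
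\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
\min_{y\in\Omega} f(y), \tag{PROB}\label{prob}
\end{equation}
where $\Omega\subset\R^n$ is convex and the constraint is unrelaxable, meaning that $f$ is undefined outside $\Omega$. When $\Omega$ is a box, Larson, Padidar, and Wild~\cite{LPW} compose $f$ with a sigmoid, which they call a domain warping, and pass the smooth result to an unconstrained solver. They conjecture that polytopes and general convex sets have analogous warpings, and they ask for smooth models of such constraints.

Smooth maps onto the interior of a convex body are easy to write down. The difficulty is quantitative. A warping flattens near the boundary, so a small gradient of the merit function may say little about \ref{prob}. If accuracy $\eps$ requires a gradient tolerance of $\eps^2$, the usual bound for gradient descent grows from $\eps^{-2}$ to $\eps^{-4}$. Whether a warping can replace a constrained algorithm therefore depends on which tolerance certifies accuracy $\eps$.

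We determine this tolerance for models of the form
\begin{equation}
\min_{x\in\R^m} F(x):=f(\Phi(x))+p(x),\qquad \Phi:\R^m\to\Omega. \tag{WPROB}\label{wprob}
\end{equation}
Here $\Phi$ and $p$ may depend on $\Omega$ and $\eps$ but not on $f$. When their derivatives of all orders are normalized and $m\ge n\ge 2$, the worst-case tolerance is
\[
\eps^{\,1+\Theta(n/m)},
\]
up to factors polynomial in $n$ and $\log(1/\eps)$. For a box, $n$ variables give a tolerance proportional to $\eps$. For some convex bodies, no fixed number of variables does. For every body, logarithmically many extra variables per dimension remove the polynomial loss.

Section~\ref{sec:merit} states the results. Section~\ref{sec:upper} constructs the warping, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:related} discusses earlier work. Background facts and two longer proofs are in the appendices. The following assumptions fix the scale of the problem.

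\begin{assumption}\label{as:body}
$\Omega$ is compact and convex, has nonempty interior, and lies in the unit ball of $\R^n$.
\end{assumption}

\begin{assumption}\label{as:f}
$f$ is continuously differentiable on $\Omega$, and $\|\nabla f\|\le1$.
\end{assumption}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and we set $\jb{u}=(1+\|u\|^2)^{1/2}$ and $\omega(u)=\jb{u}-1$. The letters $C$ and $c$ denote positive absolute constants. Throughout, $0<\eps\le1/4$.

\section{Merit Functions and Their Tolerances}\label{sec:merit}

Let $\gap(y,g)=\max_{z\in\Omega}g^T(y-z)$. A point $y\in\Omega$ is \emph{$\eps$-stationary} if $\gap(y,\nabla f(y))\le\eps$. On a box this implies the approximate KKT conditions used in~\cite{LPW}. For convex $f$ it implies $f(y)\le\min_\Omega f+\eps$.

\begin{definition}
A \emph{model} in $m$ variables is a pair of $C^1$ maps $\Phi:\R^m\to\Omega$ and $p:\R^m\to\R$, with $p$ bounded below. It is \emph{$(\eps,\delta)$-sound}, for $\delta>0$, if for all $x\in\R^m$ and $\|g\|\le1$,
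\[
\|D\Phi(x)^Tg+\nabla p(x)\|\le\delta\quad\Longrightarrow\quad\gap(\Phi(x),g)\le\eps .
\]
It is \emph{normalized} if it is $C^\infty$ and $\|D^l\Phi\|,\|D^lp\|\le(l!)^2$ everywhere, for all $l\ge1$.
\end{definition}

Soundness says exactly that the test $\|\nabla F(x)\|\le\delta$ certifies $\eps$-stationarity of $\Phi(x)$ for every $f$ satisfying Assumption~\ref{as:f}, however $x$ was found. Some normalization is needed because rescaling $x$ rescales $\delta$. Ours admits the sigmoid and, after rescaling, the usual smooth cutoffs.

A penalty is also needed. The bounded function $g^T\Phi$ has points of arbitrarily small gradient. If $p=0$, such a point passes the test for both $g$ and $-g$, so soundness forces $\Omega$ to have diameter at most $2\eps$.

The cube $[0,1]^n$, before rescaling, shows what one can hope for. Take $y_i=\Phi_i(x)=1/(1+e^{-x_i})$ and $p=-\mu\sum_i\log(y_i(1-y_i))$. With $g=\nabla f(y)$,
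\[
\partial_iF=y_i(1-y_i)g_i+\mu(2y_i-1).
\]
If $|\partial_iF|\le\mu/2$, then $g_iy_i\le3\mu/2$ and $-g_i(1-y_i)\le3\mu/2$. This model is thus $(3n\mu/2,\mu/2)$-sound, and $\delta$ is proportional to $\eps$.

Our first theorem approaches this behavior on every convex body. Admissible barriers are defined in Appendix~\ref{app:background}. They include the entropic barrier of any body and the logarithmic barriers of polytopes and spectrahedra.

\begin{theorem}\label{thm:upper}
Let $\Omega$ satisfy Assumption~\ref{as:body}.
\begin{enumerate}
\item[(i)] For every $m\ge n$ there is a normalized $(\eps,\delta)$-sound model in $m$ variables with
\[
\delta\ge\frac{\eps^{\,1+Cn/m}}{(n\log(1/\eps))^{C}} .
\]
\item[(ii)] Suppose an admissible barrier with parameter $\nu\ge n$ and conjugate $A$ is given. An explicit randomized construction yields, with probability at least $1-\eps$, a normalized $(\eps,\delta)$-sound model with $m=O(n^2\log^2(\nu/\eps))$ and $\delta\ge\eps/(\nu\log(1/\eps))^C$. Evaluating this model and its first derivatives takes $O(\log(\nu/\eps))$ exact evaluations of $A$ and its first four derivatives, and $\operatorname{poly}(n,\log(\nu/\eps))$ real operations (arithmetic, rounding, and elementary functions).
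\end{enumerate}
In both cases $\Phi$ maps into the interior of $\Omega$, $p\ge0$, and the construction provides a point $x^\circ$ with $p(x^\circ)=0$.
\end{theorem}

The second theorem shows that the exponent in (i) is optimal up to the constant $C$. It places no bound on the derivatives of the penalty.

\begin{theorem}\label{thm:lower}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] There is a single body $\Omega$ satisfying Assumption~\ref{as:body} with the following property. For all $\eps$, all $m\ge n$, and all integers $2\le k\le\log_2(1/\eps)$, every $(\eps,\delta)$-sound model in $m$ variables with $\Phi\in C^k$, $\|D\Phi\|\le1$, and $\|D^k\Phi\|\le(k!)^2$ has
\[
\delta\le C\log^6(1/\eps)\;\eps^{\,1+\frac{n-1}{2m}-\frac1k}.
\]
For normalized models the term $1/k$ can be dropped.
\item[(ii)] For each $\eps\le2^{-9}$ there is a polytope satisfying Assumption~\ref{as:body} on which every $(\eps,\delta)$-sound model in $m$ variables with $1$-Lipschitz $D\Phi$ has
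\[
\delta\le C\log(1/\eps)\;\eps^{\,1+\frac{2n-2-m}{6m}} .
\]
For $m=n$ the exponent is $7/6-1/(3n)$, which exceeds $1$ when $n\ge3$.
\end{enumerate}
\end{theorem}

For fixed $n\ge2$, it follows that $\Theta(\log(1/\eps)/\log\log(1/\eps))$ variables are necessary in the worst case, and always sufficient, for a normalized model to lose only a polylogarithmic factor. For solvers, Theorem~\ref{thm:upper} and the chain rule give the following.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:body} and~\ref{as:f} hold, and let the derivatives of $f$ of orders $1,\dots,k+1$ be bounded by $1$ in the interior of $\Omega$. There is a model in $m=\lceil n\log(1/\eps)\rceil$ variables for which the derivatives of $F$ of these orders are bounded on $\R^m$ by a constant depending only on $k$, and $F(x^\circ)-\inf F\le2$. Every $x$ with $\|\nabla F(x)\|\le\eps/(n\log(1/\eps))^C$ gives an $\eps$-stationary point $\Phi(x)$.
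\end{corollary}

Each evaluation of $F$ and its derivatives uses $f$ and its derivatives at one interior point. Any unconstrained method for this smoothness class can therefore be run once on \ref{wprob}, without modification. An evaluation bound $\operatorname{poly}(m)\,\delta^{-a}$ for that method becomes $\operatorname{poly}(n,\log(1/\eps))\,\eps^{-a}$ for \ref{prob}. Examples are $a=2$ for gradient descent and $a=(k+1)/k$ for $k$th-order regularization~\cite{BGMST}.

\section{Using a Multiscale Warping}\label{sec:upper}

We first give a model in $n$ variables that loses nothing in $\eps$ when lengths are measured in a local norm. This norm can exceed the Euclidean norm by a factor of order $1/\eps$. We bridge that factor in $J$ steps, adding one block of variables per step. Each block records the position of the point within a small cell, much as a digit refines a number.

Fix an admissible barrier $B$ with parameter $\nu\ge n$ and $\min B=0$. Let $A=B^*$, $Y=\nabla A$, and $|h|_s=(h^T\nabla^2A(s)h)^{1/2}$. The map $Y$ takes $\R^n$ onto the interior of $\Omega$ and plays the role of the sigmoid. The standard facts (B1)--(B4) are listed in Appendix~\ref{app:background}. Set
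\[
\mu=\frac{\eps}{3\nu},\qquad 1\le J\le\log_2(1/\mu),\qquad\Lambda=\mu^{-1/J},\qquad\Gamma=\nu\Lambda\log(1/\mu),
\]
where $J$ is an integer. A quantity is \emph{moderate} if it is at most $\Gamma^C$. For a smooth map $\varphi$ between inner-product spaces, define at a given point
\[
[\varphi]_t=\sum_{l\ge1}\|D^l\varphi\|\,\frac{t^l}{(l!)^2}.
\]
The map is \emph{$Q$-regular} there if $[\varphi]_{1/Q}\le1$, and \emph{regular} if this holds with moderate $Q$. Appendix~\ref{app:background} lists the operations that preserve regularity. A model that is everywhere $Q$-regular becomes normalized when $x$ is replaced by $x/Q$, which divides $\delta$ by $Q$. It therefore suffices to build a regular sound model with $\mu/\delta$ moderate.

\subsection{A Warping in $n$ Variables}

\begin{lemma}\label{lem:barrier}
(a) For $\lambda\ge1$, we have $|h|_{\lambda s}\le6\nu|h|_s$ and $|h|_s\le12\nu^2\lambda|h|_{\lambda s}$.

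(b) If $|s+g/\mu|_s\le1/2$, then $\gap(Y(s),g)\le\eps$.
\end{lemma}

\begin{proof}
(a) Let $y=Y(s)$ and $y'=Y(\lambda s)$, and let $\cE(s)$ be the centered ellipsoid with support function $|\cdot|_s$. Monotonicity of $Y$ gives $s^Ty'\ge s^Ty$. If $v\in\cE(\lambda s)$ and $s^Tv\ge0$, then (B3) at $s$ applies to both $y'$ and $y'+v$, so $v\in6\nu\cE(s)$. The first bound follows by symmetry of the ellipsoids.

If $|\lambda s|_{\lambda s}\le1/2$, the second bound follows from (B4). Otherwise let $z^*$ maximize $s^Tz$ on $\Omega$. By (B1) and (B2), $s^T(z^*-y')\ge1/(2\lambda)$ and $s^T(z^*-y)\le\nu$. Take $v\in\cE(s)$ with $s^Tv\ge0$. The homothety with center $z^*$ and ratio $1/(2\nu\lambda)$ sends $y$ and $y+v$ to points $z\in\Omega$ with $s^Tz\ge s^Ty'$. By (B3) at $\lambda s$, $v/(2\nu\lambda)\in6\nu\cE(\lambda s)$.

(b) Let $s'=-g/\mu$ and $r=|s'-s|_s\le1/2$. By (B2), and by (B4) along the segment from $s$ to $s'$,
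\[
\frac{\gap(Y(s),g)}{\mu}\le\nu+s'^T(Y(s')-Y(s))\le\nu+|s'|_s\frac{r}{1-r}\le\nu+\sqrt\nu+\tfrac12\le3\nu.\qedhere
\]
\end{proof}

Let $\theta(u)=2u/\jb{u}$. For $1\le j\le J$, define
\[
s_j(u)=\Lambda^j\theta(u),\qquad M_j(u)=I+\frac{\Lambda^{2j}}{\jb{u}^2}\nabla^2A(s_j(u)),\qquad\|h\|_{j,u}^2=h^TM_j(u)h .
\]
The factors $\Lambda^j$ correspond to the increasing sigmoid parameters in the algorithm of~\cite{LPW}. Here they are all present in one merit function. By (B1) and Lemma~\ref{lem:barrier}(a),
\begin{gather}
\|h\|\le\|h\|_{j,u}\le(1+\Lambda^j/\jb{u})\|h\|,\label{eq:euclid}\\
\|h\|_{i,u}\le12\nu^2\|h\|_{j,u}\quad(i\le j),\qquad\|h\|_{j+1,u}\le6\nu\Lambda\|h\|_{j,u}.\label{eq:levels}
\end{gather}
The model in $n$ variables is
\[
y(u)=Y(s_J(u)),\qquad q(u)=\mu B(y(u))+\frac{\mu}{32}\,\omega(u).
\]

\begin{lemma}\label{lem:regular}
At every $u$, the form $M_j$ is regular in coordinates that are orthonormal for $\|\cdot\|_{j,u}$. There is a moderate $Q_0$ such that $\|\cdot\|_{j,u}$ and $\|\cdot\|_{j,u'}$ agree within a factor of $2$ whenever $\|u'-u\|_{j,u}\le1/Q_0$. The maps $y$ and $q$ are regular from $\|\cdot\|_{J,u}$ to the Euclidean norm, and $0\le\mu B(y(u))\le2\sqrt\nu$.
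\end{lemma}

\begin{proof}
The function $\ell(h)=\jb{u}/\jb{u+h}=(1+(2u^Th+\|h\|^2)/\jb{u}^2)^{-1/2}$ is regular at $h=0$, and
\[
s_j(u+h)=\ell(h)\bigl(s_j(u)+2\Lambda^jh/\jb{u}\bigr).
\]
As a map from $\|\cdot\|_{j,u}$ to $|\cdot|_{s_j(u)}$, the second factor is affine, with value at most $\sqrt\nu$ and slope at most $2$. Hence $s_j$ is regular between these norms. Admissibility says that $\nabla^2A$ is regular relative to $|\cdot|_s$, so $M_j$ is regular. In particular, for a moderate $Q$,
\[
\Bigl|\frac{d}{dt}\log\|v\|_{j,u+th}\Bigr|\le Q\|h\|_{j,u+th}.
\]
Integrating first with $v=h$ and then with arbitrary $v$ gives $Q_0$.

Next, $Y$ is regular from $|\cdot|_s$ to its dual norm, which dominates $\|\cdot\|$ by (B1). The function $B\circ Y$ has gradient $\nabla^2A(s)s$, so it is regular by (B2). Composing with $s_J$ shows that $y$ and $q$ are regular. Finally, $\frac{d}{dt}B(Y(ts))\le|ts|_{ts}|s|_{ts}\le\sqrt\nu\|s\|$, while $B(Y(0))=0$ and $\|s_J\|\le2/\mu$.
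\end{proof}

\begin{lemma}\label{lem:descent}
Let $\|g\|\le1$ and $G=g^Ty+q$. If $\gap(y(u),g)>\eps$, there is an $h$ with $\|h\|_{J,u}=1$ and $DG(u)h\le-\mu/(240\sqrt\nu)$.
\end{lemma}

\begin{proof}
Let $s=s_J(u)$ and $a=|s+g/\mu|_s$. By Lemma~\ref{lem:barrier}(b), $a>1/2$. The matrix $D\theta(u)$ has radial eigenvalue $2/\jb{u}^3$ and tangential eigenvalue $2/\jb{u}$. Define $h$ by $D\theta(u)h=-(\theta(u)+g)$, that is,
\[
\frac{2h}{\mu\jb{u}}-\frac{u^Th}{\jb{u}^2}\,s=-\Bigl(s+\frac g\mu\Bigr).
\]
Then
\[
\|h\|_{J,u}\le a+2\sqrt\nu\|h\|,\qquad DG(u)h=-\mu a^2+\frac{\mu}{32}\,\frac{u^Th}{\jb{u}} .
\]
If $\|u\|\le1$, then $\|h\|\le4$. Hence $DG(u)h\le-\mu a^2/2$ and $\|h\|_{J,u}\le17\sqrt\nu\,a$.

If $\|u\|>1$, the radial component of $\theta(u)+g$ is at least $\sqrt2-1$, and its tangential component has norm at most $1$. It follows that $\|h\|\ge1/2$ and $u^Th/\jb{u}\le-\|h\|/3$. Using $a\le a^2+1/4$, we obtain
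\[
-DG(u)h\ge\mu\bigl(a^2+\|h\|/96\bigr),\qquad\|h\|_{J,u}\le a^2+\tfrac52\sqrt\nu\|h\|.
\]
In both cases, normalizing $h$ gives the claim.
\end{proof}

\subsection{Encoding and Decoding the Scales}

The next lemma represents each local norm by a bounded map into Euclidean space. The map need not be injective, because the coarser levels will identify the relevant branch.

\begin{lemma}\label{lem:code}
For each $j$ there is a smooth map $\iota_j:\R^n\to\R^d$, with $\sup\|\iota_j\|$ moderate, that is regular at every $u$ with respect to $\|\cdot\|_{j,u}$ and satisfies
\[
\|D\iota_j(u)h\|\ge\|h\|_{j,u}\qquad\text{for all }u,h.
\]
One may take $d=5n$. With $d=O(n^2\log(1/\mu))$, an explicit random map has these properties with probability at least $1-\mu^2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Let $P_j=(D\iota_j^TD\iota_j)^{-1}D\iota_j^T$. Then $P_jD\iota_j=I$, $\|P_j(u)r\|_{j,u}\le\|r\|$, and $P_j$ is regular in the local norm. The unconstrained variables are $x=(x_0,x_1,\dots,x_J)\in\R^n\times(\R^d)^J$. We decode them with one Gauss--Newton step per level:
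\begin{equation}\label{eq:decode}
u_0=x_0,\qquad r_j=x_j-\iota_j(u_{j-1}),\qquad u_j=u_{j-1}+P_j(u_{j-1})\,r_j .
\end{equation}
All $u_j$ and $r_j$ are smooth functions of $x$ on the whole space. Write $\|\cdot\|_{(j)}=\|\cdot\|_{j,u_{j-1}}$ and $\|\cdot\|_{(0)}=\|\cdot\|$. Given $\tau>0$, call $x$ \emph{consistent to level $j$} if $\|r_i\|\le\tau$ for all $i\le j$. At such points each step nearly erases the error of the previous one, so derivative bounds do not compound across levels.

\begin{lemma}\label{lem:decode}
There are moderate numbers $Q_2\ge1$ and $1/\tau\ge Q_2$ such that the following hold whenever $x$ is consistent to level $j$.
\begin{enumerate}
\item[(a)] For $1\le i\le l\le j$, the norms $\|\cdot\|_{i,u_l}$ and $\|\cdot\|_{(i)}$ agree within a factor of $2$. Also $\|u_j-x_0\|\le1$.
\item[(b)] As functions of $x$, the map $u_j$ is regular into $\|\cdot\|_{(j)}$, and the residuals $r_i$ with $i\le\min\{j+1,J\}$ are regular.
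\item[(c)] If $j\ge1$, then for all $v\in\R^n$ and $w\in\R^d$ there is a direction $\dot x$, with $\dot x_i=0$ for $i>j$ and $\|\dot x\|\le Q_2(\|v\|_{(j)}+\|w\|)$, along which $\dot u_j=v$, $\dot r_j=w$, and $\dot r_i=0$ for $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Smoothness and Soundness of the Merit Function}

It remains to switch off the decoder at inconsistent points without creating stationary points. Fix a regular nonincreasing cutoff $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Set
\[
c_0=1,\qquad c_j=\prod_{i\le j}\chi\bigl(\|r_i\|^2/\tau^2\bigr),
\]
and choose a moderate $T\ge\tau^{-1}\max_j\sup\|\iota_j\|+2\sqrt\nu+3$. The model is
\begin{align}
\Phi(x)&=c_J\,y(u_J)+(1-c_J)\,Y(0),\label{eq:Phi}\\
p(x)&=\sum_{j=1}^J\Bigl[c_{j-1}\,\omega(r_j/\tau)+(1-c_{j-1})\bigl(\omega(x_j/\tau)+T\bigr)\Bigr]
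+c_J\,q(u_J)+(1-c_J)\Bigl(\frac{\mu}{32}\omega(x_0)+T\Bigr).\label{eq:p}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By convexity, $\Phi$ maps into the interior of $\Omega$. We have $p\ge0$, with equality at $x^\circ=(0,\iota_1(0),\dots,\iota_J(0))$.

Fix $\|g\|\le1$ and let $F_g=g^T\Phi+p$. For $1\le j\le J$, the coefficient of $c_{j-1}$ in $F_g$ is
\[
\omega(r_j/\tau)-\omega(x_j/\tau)-T .
\]
It lies in $[-2T,0]$ because $\omega$ is $1$-Lipschitz. The coefficient of $c_J$ is
\[
g^T(y(u_J)-Y(0))+q(u_J)-\frac{\mu}{32}\omega(x_0)-T .
\]
By Lemmas~\ref{lem:regular} and~\ref{lem:decode}(a), it also lies in $[-2T,0]$ when $x$ is consistent to level $J$.

\emph{Regularity.} The terms of \eqref{eq:Phi} and \eqref{eq:p} that contain no $c_j$ are regular everywhere. If $x$ is not consistent to level $j$, then $c_j$ vanishes near $x$. If it is, then Lemmas~\ref{lem:regular} and~\ref{lem:decode} show that $c_j$ and its coefficients in $\Phi$ and $p$ are regular, and these coefficients have moderate values. Hence $\Phi$ and $p$ are regular everywhere.

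\emph{Soundness.} Suppose that $\gap(\Phi(x),g)>\eps$. We bound $\|\nabla F_g(x)\|$ from below in three cases.

First suppose that $\|r_j\|\le\tau/2$ for all $j$. Then every $c_j$ equals $1$ and $\Phi(x)=y(u_J)$. Take $h$ from Lemma~\ref{lem:descent} at $u_J$, and apply Lemma~\ref{lem:decode}(c) with $j=J$, $v=h$, and $w=0$. Every residual, and hence every $c_j$, has derivative zero along $\dot x$. Thus $DF_g(x)\dot x=DG(u_J)h$, and
\[
\|\nabla F_g(x)\|\ge\frac{\mu}{480\sqrt\nu\,Q_2}.
\]

Otherwise let $j$ be the first index with $\|r_j\|>\tau/2$, so that $c_0=\dots=c_{j-1}=1$ at $x$. The second case is $\|r_j\|>\tau$. Then $c_j,\dots,c_J$ vanish near $x$, and varying $x_j$ alone changes only the term $\omega(r_j/\tau)$. Hence $\|\nabla F_g(x)\|\ge1/(\sqrt2\,\tau)\ge1/2$.

The third case is $\tau/2<\|r_j\|\le\tau$. Apply Lemma~\ref{lem:decode}(c) with $v=0$ and $w=-r_j$, so that $\|\dot x\|\le Q_2\tau\le1$. Since $\dot u_j=0$ and $\dot x_i=0$ for $i>j$, equation \eqref{eq:decode} gives $\dot r_i=0$ and $\dot u_i=0$ for all $i>j$. Therefore $\dot c_i\ge0$ for every $i$, and $\dot c_J=0$ unless $x$ is consistent to level $J$. By the signs found above, the derivatives of the $c_i$ contribute a nonpositive amount to $DF_g(x)\dot x$. Only two other contributions remain. With $\rho=\|r_j\|^2/\tau^2>1/4$, they give
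\[
DF_g(x)\dot x\le-\frac{\rho}{\sqrt{1+\rho}}+\frac{\mu}{32}\|\dot x_0\|\le-\frac1{10}.
\]

The model is therefore sound with $\mu/\delta$ moderate. After normalization, $\delta\ge\mu\Gamma^{-C}$.

\emph{Parameters.} For (i), use the entropic barrier, for which $\nu=n$. If $m\ge6n$, take $d=5n$ and
\[
J=\min\bigl\{\lfloor(m-n)/(5n)\rfloor,\ \lfloor\log_2(1/\mu)\rfloor\bigr\}.
\]
If $n\le m<6n$, take $J=1$ and use $(y,q)$ itself with $x^\circ=0$. It is regular and sound by \eqref{eq:euclid} and Lemmas~\ref{lem:regular} and~\ref{lem:descent}. In either case add unused variables to reach $m$. Then $\Lambda\le\max\{4,\mu^{-11n/m}\}$, which gives (i).

For (ii), take $J=\lfloor\log_2(1/\mu)\rfloor$, so that $\Lambda\le4$, and use the explicit maps of Lemma~\ref{lem:code}. The failure probability is at most $J\mu^2\le\eps$. The numbers $1/\tau$ and $T$ and the final scaling can be taken to be fixed powers of $\Gamma$. Evaluating and differentiating \eqref{eq:decode}--\eqref{eq:p} requires $M_j$ and its first two derivatives at $u_{j-1}$ for each $j$, and $A$ and its first two derivatives at $s_J(u_J)$. The rest is the linear algebra and rounding described in Appendix~\ref{app:proofs}.
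\end{proof}

\section{Limits of Smooth Warpings}\label{sec:lower}

Both lower bounds rest on one observation. A sound model must come within $\eps$ of every supporting hyperplane of $\Omega$ inside a single ball of radius about $\eps/\delta$, whatever the penalty is.

\begin{lemma}\label{lem:reach}
For every $(\eps,\delta)$-sound model there is a ball in $\R^m$ of radius
\[
R=(\log_2(1/\eps)+4)\,\eps/\delta
\]
that contains, for each unit vector $g$, a point $x$ with $\gap(\Phi(x),g)\le\eps$.
\end{lemma}

\begin{proof}
Assume $\inf p=0$, and choose the center $x^{-1}$ so that $p(x^{-1})\le\eps$. Let $L=\lceil\log_2(1/\eps)\rceil$. For $0\le i\le L$ set $t_i=2^{i-L}$ and
\[
\Psi_i(x)=t_i\gap(\Phi(x),g)+p(x)\ge0 .
\]
As in Ekeland's principle~\cite{Ek}, let $x^i$ minimize the coercive function $\Psi_i(x)+\delta\|x-x^{i-1}\|$. Then $\|\nabla\Psi_i(x^i)\|\le\delta$. Soundness for the vector $t_ig$ gives $t_i\gap(\Phi(x^i),g)\le\eps$. Hence, for $i\ge1$,
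\[
\Psi_i(x^i)+\delta\|x^i-x^{i-1}\|\le\Psi_i(x^{i-1})\le\Psi_{i-1}(x^{i-1})+\eps .
\]
For $i=0$ the left side is at most $\Psi_0(x^{-1})\le3\eps$. Summing gives $\delta\|x^L-x^{-1}\|\le(L+3)\eps$, and $x^L$ is the required point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We choose $\Omega$ at random and show that there are too few smooth maps on a small ball to reproduce it.

Let $\eps_i=2^{-i}$ for $i\ge i_0$, where $i_0$ is a large absolute constant. On the unit sphere take caps of angular radius $1/(10i^2)$, centered at the angles $1/i$ along a great circle. The $i$th cap is at distance at least $c/i^2\ge2\sqrt{\eps_i}$ from all the others. By a volume argument it contains a $2\sqrt{\eps_i}$-separated set $V_i$ with
\[
|V_i|\ge\bigl(c\,i^{-2}\eps_i^{-1/2}\bigr)^{n-1}.
\]
Let $S_i\subseteq V_i$ be independent uniformly random subsets. Let $\Omega$ be the closed convex hull of all the $S_i$ and the centered ball of radius $1/2$. For $v\in V_i$, the maximum of $v^Tz$ on $\Omega$ equals $1$ if $v\in S_i$ and is at most $1-2\eps_i$ otherwise.

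Consider an $(\eps_i,\delta)$-sound model with the stated derivative bounds, and translate the ball of Lemma~\ref{lem:reach} to the origin. Since $\Phi$ is $1$-Lipschitz and $\Omega$ has width at least $1$, we have $R\ge1/4$. If $\rho\ge R$ and $\widetilde\Phi$ is within $\eps_i/4$ of $\Phi$ on the ball of radius $\rho$, then Lemma~\ref{lem:reach} gives
\begin{equation}\label{eq:recover}
S_i=\Bigl\{v\in V_i:\ \sup_{\|x\|\le\rho}v^T\widetilde\Phi(x)>1-\tfrac32\eps_i\Bigr\}.
\end{equation}

We now count approximants for a fixed $\rho\ge1/4$. Cover the ball of radius $\rho$ by at most $(12k\rho\,\eps_i^{-1/k})^m$ balls of radius $r=\eps_i^{1/k}/(4k)$. On each of them, $\Phi$ is within $k!\,r^k\le\eps_i/8$ of its Taylor polynomial of degree $k-1$. Such polynomials form a space of dimension at most $nk^m$. Those of supremum norm at most $2$ on the small ball have an $\eps_i/8$-net with at most $2^{(i+6)nk^m}$ elements. Hence $\widetilde\Phi$ can be chosen from a fixed family whose cardinality has binary logarithm at most
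\[
n(i+6)\bigl(12k^2\rho\,\eps_i^{-1/k}\bigr)^m .
\]
Define $\rho(i,m,k)$ by setting this expression equal to $|V_i|/2$. For $m\ge n$ and $2\le k\le i$,
\[
\rho(i,m,k)\ge c\,i^{-5}\eps_i^{\,\frac1k-\frac{n-1}{2m}} .
\]
If $\rho(i,m,k)<1/4$, no model has $R\le\rho(i,m,k)$. Otherwise $m\le\log_2|V_i|$, and by \eqref{eq:recover} the existence of such a model forces $S_i$ into a fixed collection of at most $2^{|V_i|/2}$ sets. The total probability of these events is at most
\[
\sum_{i\ge i_0}i\,\log_2|V_i|\;2^{-|V_i|/2}<1 .
\]
So some $\Omega$ has $R>\rho(i,m,k)$ for all $i,m,k$ and all such models. This is the claim for $\eps=\eps_i$.

For general $\eps$, use $i=\lfloor\log_2(1/\eps)\rfloor$, since an $(\eps,\delta)$-sound model is $(\eps_i,\delta)$-sound. If $i<i_0$, the bound $R\ge1/4$ suffices. For a normalized model take $k=i$, so that $\eps^{-1/k}\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
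Let $a=\eps^{1/3}\le1/8$, let $V$ be a maximal $a$-separated subset of the unit sphere, and let $\Omega=\operatorname{conv}V$. Then $|V|\ge a^{-(n-1)}$ and $\Omega$ has nonempty interior. For $v\in V$ and $z\in\Omega$,
\begin{equation}\label{eq:vertex}
v^T(v-z)\ge\tfrac a2\|v-z\| ,
\end{equation}
because this holds at the vertices and the right side is convex in $z$.

Lemma~\ref{lem:reach} gives points $x_v$ in one ball of radius $R$ with $v^T(v-\Phi(x_v))\le\eps$. By \eqref{eq:vertex}, $\|v-\Phi(x_v)\|\le2a^2\le a/4$. For a unit vector $e$, the two functions $(v\pm\frac a2e)^T(v-\Phi(x))$ are nonnegative on $\R^m$, have $2$-Lipschitz gradients, and are at most $2\eps$ at $x_v$. Their gradients at $x_v$ therefore have norm at most $\sqrt{8\eps}$. Subtracting them gives $\|D\Phi(x_v)\|\le6\sqrt\eps/a=6\sqrt a$.

For $v\ne v'$, the distance $\Delta=\|x_v-x_{v'}\|$ thus satisfies
\[
a/2\le\|\Phi(x_v)-\Phi(x_{v'})\|\le6\sqrt a\,\Delta+\Delta^2/2,
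\]
so $\Delta\ge\sqrt a/13$. Comparing volumes yields $a^{-(n-1)}\le(52R/\sqrt a)^m$, which is the claim.
\end{proof}

\section{Related Optimization Work}\label{sec:related}

Projection gives merit functions for any convex set that evaluate $f$ only at feasible points~\cite{GSL}, and related reductions are used in online learning~\cite{CO}. These reformulations are nonsmooth. The smooth approach of~\cite{LPW} solves a sequence of warped problems on a box and is analyzed with gradient descent as the inner solver. Levin, Kileel, and Boumal~\cite{LKB} study when a smooth parametrization without a penalty preserves stationarity. They show that first-order stationarity can be preserved for all objectives only where the tangent cone is a linear space. Our cube example uses the same mechanism as log-barrier regularization of softmax policies~\cite{AKLM}.

The closest result to Theorem~\ref{thm:upper} that we know is the LUR framework of Jiang, He, Li, Hong, and Zhang~\cite{LUR}. It transfers the rates $\eps^{-2}$ and $\eps^{-7/4}$ without logarithmic loss, and it allows nonconvex constraints. It assumes finitely many smooth inequalities with linearly independent active gradients, rebuilds its coordinates as the iterates move, and requires the solver to stay in a small ball. Theorem~\ref{thm:upper} needs convexity. In return it gives one global merit function, asks nothing of the solver's path, and has constants that are uniform over all convex bodies.

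Specialized algorithms already attain several of the individual rates implied by Corollary~\ref{cor}, with better dependence on $n$. Examples are barrier methods~\cite{DS} and methods with constrained subproblems~\cite{CGT}. Our contribution is the solver-independent reduction and its optimal tradeoff between variables and tolerance. We know of no earlier lower bound on this tradeoff.

Several tools come from elsewhere. The entropic barrier is due to Bubeck and Eldan~\cite{BE}. Ben-Tal and Nemirovski~\cite{BN} used logarithmically many extra variables to approximate the Lorentz cone by a polyhedron. Encoding one scale at a time follows Assouad~\cite{As}, and combining random partitions with the local lemma to save dimensions follows Naor and Neiman~\cite{NaNe}. The rounding in Appendix~\ref{app:proofs} adapts size reduction of lattice bases~\cite{LLL}. Theorem~\ref{thm:lower}(i) compares the metric entropy of smooth maps~\cite{KT} with that of convex bodies~\cite{Du,Br}, and part (ii) is in the spirit of Yomdin's bounds on near-critical values~\cite{Yo}.

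\section{Conclusion}

With a penalty and $O(n\log(1/\eps))$ variables, every convex body has a smooth warping whose tolerance is $\eps$ up to factors polynomial in $n$ and $\log(1/\eps)$. In this sense the conjecture of~\cite{LPW} holds. With fewer variables, normalized models lose a factor $\eps^{\Theta(n/m)}$ in the worst case, up to the same factors.

The results have limits. The absolute exponent $C$ is not optimized, and we make no claim about practical performance. We bound the cost of evaluating the model only in Theorem~\ref{thm:upper}(ii). The lower bounds concern the stopping tolerance, and a particular solver may find a good point before it can certify one. Finally, if only $k$ derivatives are controlled, Theorem~\ref{thm:lower}(i) gives a polynomial loss only for $m<k(n-1)/2$. We leave open whether $O(kn)$ variables then suffice for a polylogarithmic loss.

\appendix

\section{Mathematical Background}\label{app:background}

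\paragraph{Barriers.}
Let $B$ be a $\nu$-self-concordant barrier for $\Omega$, and let $A$, $Y$, $|\cdot|_s$, and $\cE(s)$ be as in Section~\ref{sec:upper}. Then $A$ is self-concordant on $\R^n$, $Y$ is the inverse of $\nabla B$, and the following hold; see \cite[Chapter 2]{NN} and \cite[Chapter 4]{Ne}.
\begin{enumerate}
\item[(B1)] $Y(s)+\cE(s)\subseteq\Omega$. Under Assumption~\ref{as:body} this gives $|h|_s\le\|h\|$.
\item[(B2)] $|s|_s\le\sqrt\nu$, and $s^T(z-Y(s))\le\nu$ for all $z\in\Omega$.
\item[(B3)] If $z\in\Omega$ and $s^T(z-Y(s))\ge0$, then $z-Y(s)\in3\nu\,\cE(s)$.
\item[(B4)] If $r=|s'-s|_s<1$, then $(1-r)|h|_s\le|h|_{s'}\le|h|_s/(1-r)$.
\end{enumerate}

We call $B$ \emph{admissible} if $A$ is smooth and $|D^lA(s)[h,\dots,h]|\le C_0^l\,l!\,|h|_s^l$ for all $l\ge3$. Here $C_0$ is a fixed absolute constant, large enough to cover the next two examples.

The entropic barrier has $A(s)=\log\mathbb{E}\,e^{s^TZ}$ with $Z$ uniform on $\Omega$, and $\nu=n$~\cite{BE,Ch}. The number $D^lA(s)[h,\dots,h]$ is the $l$th cumulant of a log-concave random variable with variance $|h|_s^2$. A centered log-concave variable $X$ of variance $1$ satisfies $\mathbb{E}|X|^l\le C^ll!$. Hence $|\mathbb{E}e^{zX}-1|\le1/2$ for complex $|z|\le c$, and Cauchy's estimate for $\log\mathbb{E}e^{zX}$ gives admissibility.

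A barrier $-\log\det$ of an affine matrix function satisfies $|D^lB[h,\dots,h]|\le(l-1)!\,(D^2B[h,h])^{l/2}$ for $l\ge2$. In locally orthonormal coordinates, the Taylor series of $\nabla B$ thus has identity linear part and higher homogeneous terms of norm at most $1$. Its inverse series is majorized by the solution $w(t)$ of $w=t+w^2/(1-w)$ with $w(0)=0$, which has a positive radius of convergence. So these barriers are admissible too.

\paragraph{Regular maps.}
On an inner-product space, the norm of a symmetric multilinear map is attained on the diagonal (Banach's theorem). Fa\`a di Bruno's formula and the inequality $b!\,l_1!\cdots l_b!\le(l_1+\dots+l_b)!$, valid for positive integers $l_i$, then give
\begin{equation}\label{eq:compose}
[\varphi\circ\psi]_t\le[\varphi]_{[\psi]_t}.
\end{equation}
If $\varphi$ is $Q$-regular and $t\le1/Q$, then $[\varphi]_t\le Qt$, and the terms with $l\ge2$ contribute at most $(Qt)^2$. Conversely, the bounds $\|D^l\varphi\|\le Q^l(l!)^2$ imply $2Q$-regularity.

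It follows that regularity survives a bounded number of the following operations: composition, differentiation, multiplication of two maps with moderate values, and inversion of a matrix with moderate inverse. It also survives sums and concatenations of moderately many maps. The same is true for products of moderately many functions with values in $[0,1]$, since $1+[\prod_i\varphi_i]_t\le\prod_i(1+[\varphi_i]_t)$.

The standard cutoffs built from $e^{-1/t}$ have $l$th derivative at most $C^l(l!)^2$, so they are regular. The function $\omega$ is regular everywhere, because $\jb{u+h}=\jb{u}\sqrt{1+\varphi(h)}$ with $\varphi(0)=0$ and $[\varphi]_t\le(2t+t^2)/\jb{u}$.

\paragraph{The local lemma.}
Suppose each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $D$ of the others. If $e\pi(D+1)\le1$, then with positive probability none of them occurs~\cite[Chapter 5]{AS}.

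\section{Encoding and Decoding Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We drop the index $j$ and write $\|\cdot\|_u$ and $M(u)$.

\emph{Step 1: Rounding a frame.} Let $\eta=1/(10n)$. A \emph{seed} is a list of $n(n+3)/2\le2n^2$ independent uniform shifts in $[0,\eta]$. To round a number means to replace it by the nearest point of $\xi+\eta\mathbb{Z}$, with ties broken upward, where $\xi$ is the next unused shift. The number minus its rounded value is the \emph{remainder}.

Given $u$, use the inner product $M(u)$ and do the following for $i=1,\dots,n$, where $e_i$ is the $i$th coordinate vector. Round the logarithm of the distance from $e_i$ to $\operatorname{span}(e_1,\dots,e_{i-1})$, obtaining $a_i$. Write the projection of $\exp(-a_i)e_i$ onto this span as $\sum_{l<i}t_{il}w_l$. Round each $t_{il}$ to $\hat t_{il}$, and set
\[
w_i=\exp(-a_i)\,e_i-\sum_{l<i}\hat t_{il}w_l .
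\]
Finally let $W=[w_1\cdots w_n]$, and round the coordinates of $W^{-1}u$ to obtain $\hat t\in\R^n$. A \emph{cell} $\alpha$ of the seed is the set of all $u$ that produce a given list of rounded values. Both $W$ and $\hat t$ are constant on a cell. The cells form a locally finite partition of $\R^n$, since all the rounded numbers are locally bounded.

Let $\Theta$ be the strictly upper triangular matrix with $\Theta_{li}=t_{il}-\hat t_{il}$. Then $\|\Theta\|\le1/20$, and the columns of $W(I-\Theta)$ are $M(u)$-orthogonal with lengths in $[e^{-\eta/2},e^{\eta/2}]$. Hence, throughout the cell,
\begin{equation}\label{eq:frame}
\tfrac12\|W^{-1}h\|\le\|h\|_u\le2\|W^{-1}h\|,\qquad\|W^{-1}u-\hat t\|\le1 .
\end{equation}

\emph{Step 2: Local coordinates.} Freeze $W$ and $\hat t$ at their values on $\alpha$, and let $H(u)=W^TM(u)W$. On $\alpha$, the remainders are half the logarithms of the pivots of $H(u)$, the entries of the vectors $H_{<i,<i}^{-1}H_{<i,i}$, and the entries of $W^{-1}u-\hat t$. These formulas define smooth functions $\varrho_1,\varrho_2,\dots$ on all of $\R^n$. They are regular at points of $\alpha$ by \eqref{eq:frame} and Lemma~\ref{lem:regular}. If $|\varrho_l(u)|<\eta/2$ for all $l$, then induction over the roundings shows that $u\in\alpha$.

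Let $\gamma=1/(24n^2)$. Let $\beta:\R\to[0,1]$ be a regular cutoff that equals $1$ for $|t|\le1/2-2\gamma$ and $0$ for $|t|\ge1/2-\gamma$. Define
\[
\varphi_\alpha(u)=(W^{-1}u-\hat t)\prod_l\beta(\varrho_l(u)/\eta).
\]
This map is smooth, bounded by $1$, and regular in the local norm, and its closed support lies in $\alpha$.

Call a seed \emph{good} for $u$ if all remainders at $u$ have absolute value at most $(1/2-3\gamma)\eta$. Each remainder is uniformly distributed given the earlier shifts, so a seed is good with probability at least $1-12n^2\gamma=1/2$. The $\varrho_l$ have moderate derivatives on the cell with respect to $\|W^{-1}\cdot\|$. Hence there is a $\zeta\le1$, with $1/\zeta$ moderate, such that for a good seed $\varphi_\alpha(u')=W^{-1}u'-\hat t$ whenever $\|u'-u\|_u\le\zeta$.

\emph{Step 3: The explicit map.} The ball $U=\{\|u\|\le1/\mu\}$ has a Euclidean $\zeta\mu/4$-net with at most $(12/(\zeta\mu^2))^n$ points. Take $N=O(n\log(1/\mu))$ independent seeds. Since $\Gamma\le\mu^{-3}$, this suffices for every net point to have a good seed with probability at least $1-\mu^2$. By \eqref{eq:euclid}, every $u\in U$ then lies in a cell $\alpha(u)$ with $D\varphi_{\alpha(u)}(u)=W^{-1}$.

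For each seed form the sum $\sum_\alpha\varphi_\alpha$ over its cells. Concatenate these $N$ maps with $(\cos u_i,\sin u_i)_{i\le n}$ and multiply by $2$. The result is regular and has moderate supremum norm. The lower bound on its derivative holds on $U$ by \eqref{eq:frame}. Outside $U$ it holds by the trigonometric block, because $\|h\|_u\le2\|h\|$ there. This gives $d=nN+2n$. Evaluation at $u$ needs only the one cell per seed that Step 1 computes.

\emph{Step 4: Reduction to $d=5n$.} Fix seeds for which Step 3 succeeds. For all cells of all $N$ seeds take independent $3n\times n$ matrices $X_\alpha$, with independent entries uniform on $[-1,1]$, and let $\psi=\sum_\alpha X_\alpha\varphi_\alpha$. At most $N$ terms are active at any point, so $\psi$ is regular with moderate supremum norm for every outcome. Thus there is a deterministic moderate $Q_1\ge\max\{1,Q_0\}$ such that, for $\|u-z\|_z\le1/Q_1$,
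\begin{equation}\label{eq:psi}
\|D\psi(z)h\|\le Q_1\|h\|_z,\qquad\|(D\psi(u)-D\psi(z))h\|\le Q_1\|u-z\|_z\|h\|_z .
\end{equation}

For $\kappa\in(0,1)$, let $\mathcal{Z}\subset U$ be a maximal set whose distinct points satisfy $\max\{\|z-z'\|_z,\|z-z'\|_{z'}\}\ge\kappa/Q_1$. It is finite by \eqref{eq:euclid}. Call $z\in\mathcal{Z}$ \emph{bad} if $\|D\psi(z)h\|\le2\kappa$ for some $h$ with $\|h\|_z=1$. In that case $\|D\psi(z)h\|\le3\kappa$ for some $h$ in a fixed $\kappa/Q_1$-net of this unit sphere, which has at most $(3Q_1/\kappa)^n$ points.

Fix such an $h$ and condition on all matrices except $X_{\alpha(z)}$. By \eqref{eq:frame}, some coordinate of $W^{-1}h$ has absolute value at least $1/(2\sqrt n)$. The $3n$ entries of $D\psi(z)h$ are therefore independent, with densities at most $\sqrt n$. Hence
\[
\Pr(z\text{ is bad})\le(3Q_1/\kappa)^n(6\kappa\sqrt n)^{3n}.
\]
This event depends only on the matrices of the $N$ cells that contain $z$. By \eqref{eq:frame}, each cell contains at most $(5Q_1/\kappa)^n$ points of $\mathcal{Z}$. The local lemma therefore applies as soon as
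\[
eN\bigl(3240\,Q_1^2n^{3/2}\kappa\bigr)^n\le1,
\]
which holds for some $\kappa$ with $1/\kappa$ moderate.

Choose an outcome with no bad point. Every $u\in U$ has a point $z\in\mathcal{Z}$ with $\|u-z\|_z<\kappa/Q_1$. By \eqref{eq:psi} and Lemma~\ref{lem:regular}, $\|D\psi(u)h\|\ge\kappa\|h\|_z\ge\kappa\|h\|_u/2$. The map $\iota=2\,(\psi/\kappa,(\cos u_i,\sin u_i)_{i\le n})$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $\mathcal{N}_i(u,x_i)=u+P_i(u)(x_i-\iota_i(u))$. Choose a moderate $Q\ge\max\{1,Q_0\}$ such that, in the local norm of level $i$, the maps $\iota_i$ and $P_i$ are $Q$-regular everywhere and $\mathcal{N}_i$ is $Q$-regular wherever $\|x_i-\iota_i(u)\|\le1$. This choice does not involve $\tau$. Set $K=12\nu\Lambda$ and $Q_2=300\nu^2JQ$, and take any moderate $1/\tau\ge KQ_2$.

(a) We use induction on $l$. Suppose the claim holds below $l$, and let $1\le i\le i'\le l$. By the induction hypothesis and \eqref{eq:levels},
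\begin{equation}\label{eq:mono}
\|h\|_{(i)}\le2\|h\|_{i,u_{i'-1}}\le24\nu^2\|h\|_{(i')} .
\end{equation}
Each step satisfies $\|u_{i'}-u_{i'-1}\|_{(i')}\le\tau$. Hence $\|u_l-u_{i-1}\|_{(i)}\le24\nu^2J\tau\le1/Q_0$, and Lemma~\ref{lem:regular} gives the claim for $l$. Also $\|u_j-x_0\|\le J\tau\le1$. With \eqref{eq:euclid} and \eqref{eq:levels}, we further obtain
\begin{equation}\label{eq:next}
\|h\|_{(i+1)}\le K\|h\|_{(i)}\qquad(0\le i\le j,\ i<J).
\end{equation}

(b) Since $P_iD\iota_i=I$, the derivative of $\mathcal{N}_i$ at $(u_{i-1},x_i)$ is
\[
(h,w)\mapsto E_ih+P_iw,\qquad\text{where }E_ih=(DP_i[h])\,r_i .
\]
The operator $E_i$ has norm at most $Q\tau$ with respect to $\|\cdot\|_{(i)}$. Let $t=1/(18Q^2K^2)$, and let $b_i=[u_i]_t$, measured in $\|\cdot\|_{(i)}$. Then $b_0=t$. Suppose $b_{i-1}\le2t$. Split $\mathcal{N}_i$ into its affine part and the rest, and apply \eqref{eq:compose} and \eqref{eq:next}. This gives
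\[
b_i\le Q\tau Kb_{i-1}+t+Q^2(Kb_{i-1}+t)^2\le\tfrac t2+t+\tfrac t2=2t .
\]
So every $u_i$ with $i\le j$ is $1/t$-regular. The residuals are then regular by \eqref{eq:decode} and \eqref{eq:next}.

(c) Differentiating \eqref{eq:decode} gives $\dot u_i=(I+E_i)\dot u_{i-1}+P_i\dot r_i$. We solve this backward. Set $v_j=v-P_jw$ and $v_{i-1}=(I+E_i)^{-1}v_i$ for $i=j,\dots,1$. Then
\[
\|v_{i-1}-v_i\|_{(i)}\le2Q\tau\|v_i\|_{(i)} .
\]
Let $V=\max_{1\le i\le j}\|v_i\|_{(i)}$. Telescoping and \eqref{eq:mono} give $V\le24\nu^2(\|v_j\|_{(j)}+2JQ\tau V)$. By the choice of $\tau$,
\[
V\le48\nu^2(\|v\|_{(j)}+\|w\|).
\]
Now take $\dot x_0=v_0$, $\dot x_i=D\iota_i(u_{i-1})v_{i-1}$ for $1\le i<j$, $\dot x_j=D\iota_j(u_{j-1})v_{j-1}+w$, and $\dot x_i=0$ for $i>j$. By induction, $\dot u_i=v_i$ and $\dot r_i=0$ for $i<j$, and then $\dot r_j=w$ and $\dot u_j=v$. Since $\|v_{i-1}\|_{(i)}\le2V$,
\[
\|\dot x\|\le2V+2JQV+\|w\|\le Q_2(\|v\|_{(j)}+\|w\|).\qedhere
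\]
\end{proof}

\end{document}
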